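\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the Exact Worst-Case Convergence Rate of Gaussian Belief Propagation for Sparse Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Belief Propagation (BP) is a standard distributed method for computing the marginal means of a Gaussian Markov network. For a walk-summable model, its error after $k$ iterations is known to be $O(\rho^k)$, where $\rho<1$ is the spectral radius of the matrix of absolute partial correlations. This paper replaces $\rho$ by the strictly smaller number $\Lambda=\rho(1+\sqrt{1-\theta})/(1+\sqrt{1-\theta\rho^2})$, with $\theta=(\Delta-1)/(\alpha(\Delta-\alpha))$. Here $\alpha$ bounds the number of edges per node in every subgraph, with $\alpha=1$ or $\alpha\ge3/2$, and $\Delta\ge2\alpha$ bounds the degrees. The degrees may be unbounded, in which case $\theta=1/\alpha$. We prove that $\Lambda$ is exactly the worst-case rate for every integer $\alpha$, and that it is attained on every regular graph. For $\alpha\ge3/2$ we also give an error bound at each iteration whose constants do not depend on the size of the network.
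\end{abstract}

\begin{IEEEkeywords}
Gaussian belief propagation, Markov networks, convergence rate, walk summability, non-backtracking walks.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

Belief Propagation (BP) \cite{Pearl} computes marginal distributions in a Markov network by exchanging messages between neighbouring nodes. Each iteration has a cost proportional to the number of edges, so the algorithm is used mainly on large sparse networks. It terminates with the exact marginals on a tree. On a graph with cycles one has to ask whether it converges, and how fast.

For Gaussian models the first question is well understood. The means converge to the correct values under diagonal dominance \cite{Weiss} and, more generally, under walk summability \cite{Malioutov,MVR1}. Necessary and sufficient conditions are studied in \cite{Su}, and the fixed points of the variance equations in \cite{Watanabe}.

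On the second question, exponential convergence under scaled diagonal dominance was proved in \cite{MVR2}. Zhang and Fu \cite{ZF} showed that the rate for a walk-summable model is at most the spectral radius $\rho(\bar R)$ of the matrix of absolute partial correlations. Zhang, Cai and Fu \cite{ZCF} extended this bound to non-symmetric systems. They also gave a recursive error bound, evaluated alongside the algorithm, and a bound by loop gains. The latter can improve on $\rho(\bar R)$ for inhomogeneous weights, but gives no improvement on, for example, a homogeneous periodic grid. A block analogue of $\rho(\bar R)$ is also the rate obtained in the recent work \cite{RA}.

This paper determines how much faster than $\rho(\bar R)$ the algorithm must converge because the network is sparse. Theorem~\ref{thm:1} gives a closed-form rate in terms of $\rho(\bar R)$, the edge density and the maximum degree. It improves the bound of \cite{ZF} for every walk-summable model with at least one edge. The improvement is uniform over planar graphs and graphs of bounded treewidth, even when they have hubs of arbitrarily large degree. Theorem~\ref{thm:2} shows that the new rate is optimal.

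The closest result that we know outside the BP literature is Vir\'ag's bound on hitting times of reversible random walks in terms of volume growth \cite[Prop.~3]{Virag}. When only the maximum degree $\Delta$ is used, our rate equals his constant for growth $\Delta-1$, and this case can be viewed as a BP form of his estimate. Bounded edge density places no bound on volume growth, and our proof is different. It rests on an inequality for a single edge (Lemma~\ref{lem:edge}). The pair of sparsity parameters that we use appears in Hayes's bound on the adjacency spectral radius \cite{Hayes}, and layered graphs are known to be extremal for that bound \cite{DM}.

Section~\ref{sec2} formulates the problem and Section~\ref{sec3} collects the consequences of walk summability. The rate is derived in Section~\ref{sec4}. Section~\ref{sec5} gives examples and Section~\ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}

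Consider a Gaussian density on $\mathbb R^n$ proportional to $\exp\{-\frac12\mathbf x^TA\mathbf x+b^T\mathbf x\}$, where $A$ is symmetric and positive definite. Its mean is $\mu=A^{-1}b$. Rescaling the variables rescales the BP iterates in the same way, so we assume that $A$ has unit diagonal. Put
\[
R=\{r_{ij}\}=I-A,\qquad \bar R=\{|r_{ij}|\}.
\]
The graph $\mathcal G=(\mathcal V,\mathcal E)$ has an edge $\{i,j\}$ whenever $r_{ij}\ne0$, and $\mathcal N_i$ is the set of neighbours of $i$. We assume $\mathcal E\neq\emptyset$. Inequalities and absolute values of vectors and matrices are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm.

Gaussian BP starts from $a_{i\to j}(0)=1$ and $b_{i\to j}(0)=b_i$, and iterates
\begin{align}
a_{i\to j}(k)&=1-\sum_{v\in\mathcal N_i\setminus j}\frac{r_{vi}^2}{a_{v\to i}(k-1)},\label{eq:a}\\
b_{i\to j}(k)&=b_i+\sum_{v\in\mathcal N_i\setminus j}\frac{r_{vi}\,b_{v\to i}(k-1)}{a_{v\to i}(k-1)}.\label{eq:b}
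\end{align}
Define $a_i(k)$ and $b_i(k)$ in the same way, with sums over all of $\mathcal N_i$. The estimate of $\mu_i$ is $\mu_i(k)=b_i(k)/a_i(k)$. The {\em convergence rate} is $\limsup_{k\to\infty}\|\mu(k)-\mu\|^{1/k}$.

\begin{defn}\label{def:sparse}
Let $\alpha\ge1$ be real and $2\alpha\le\Delta\le\infty$. A graph is {\em $(\alpha,\Delta)$-sparse} if all its degrees are at most $\Delta$ and every node set $\mathcal U$ spans at most $\alpha|\mathcal U|$ edges.
\end{defn}

A graph with degrees at most $\Delta$, where $\Delta\ge2$, is $(\Delta/2,\Delta)$-sparse. Planar graphs are $(3,\infty)$-sparse. Graphs of treewidth $t$, and unions of $t$ forests, are $(t,\infty)$-sparse. Our aim is to find the largest convergence rate on $(\alpha,\Delta)$-sparse graphs for a given bound on $\rho(\bar R)$.

\section{Walk Summability}\label{sec3}

The model is {\em walk-summable} if $\rho(\bar R)<1$ \cite{Malioutov}. From now on $\rho$ is a number with
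\begin{equation}
\rho(\bar R)\le\rho<1.\label{eq:ws}
\end{equation}
We use the following known estimate, only for small $k$. It comes from the walk-sum description of BP in \cite{Malioutov} and is displayed in the proof of \cite[Theorem~1]{ZF}.

\begin{lem}\label{lem:known}
For all $k\ge0$, $|\mu(k)-\mu|\le\sum_{l>k}\bar R^l|b|$.
\end{lem}

Take $u>0$ with $\bar Ru\le\rho u$, for example a Perron vector on each component, and put $\pi_{ij}=|r_{ij}|u_j/(\rho u_i)$. Then
\begin{equation}
\sum_{j\in\mathcal N_i}\pi_{ij}\le1,\qquad r_{ij}^2=\rho^2\pi_{ij}\pi_{ji}.\label{eq:pi}
\end{equation}
The convergence of (\ref{eq:a}) is known \cite{Malioutov,MVR1}. The next lemma recalls it and expresses (\ref{eq:ws}) in terms of the limit.

\begin{lem}\label{lem:limit}
The sequences $a_{i\to j}(k)$ and $a_i(k)$ are non-increasing, with limits $a^*_{i\to j}\ge\pi_{ij}$ and $a_i^*\ge1-\rho^2$. The numbers $c_{ij}=|r_{ij}|/(a^*_{i\to j}a^*_{j\to i})^{1/2}$ lie in $(0,1)$, and
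\begin{equation}
\gamma_{ij}:=\frac{|r_{ij}|}{a^*_{i\to j}}=c_{ij}\sqrt{a_j^*/a_i^*}.\label{eq:gamma}
\end{equation}
Moreover, for every $x\in\mathbb R^n$,
\begin{equation}
\sum_{\{i,j\}\in\mathcal E}\frac{2c_{ij}x_ix_j/\rho-c_{ij}^2(x_i^2+x_j^2)}{1-c_{ij}^2}\le\|x\|^2.\label{eq:quad}
\end{equation}
\end{lem}

\begin{IEEEproof}
We have $a_{i\to j}(0)\ge\pi_{ij}$. If $a_{v\to i}(k-1)\ge\pi_{vi}$ on all directed edges, then $r_{vi}^2/a_{v\to i}(k-1)\le\rho^2\pi_{iv}$. By (\ref{eq:pi}), this gives $a_{i\to j}(k)\ge\pi_{ij}$ and $a_i(k)\ge1-\rho^2$. The map (\ref{eq:a}) preserves order on positive vectors and $a_{i\to j}(1)\le1$, so the sequences are non-increasing.

In the limit,
\[
a_i^*=a^*_{i\to j}-r_{ij}^2/a^*_{j\to i}=a^*_{i\to j}(1-c_{ij}^2).
\]
This gives $c_{ij}<1$ and (\ref{eq:gamma}). Together with $1=a_i^*+\sum_jc_{ij}^2a^*_{i\to j}$, it also gives
\[
\frac{|r_{ij}|}{\sqrt{a_i^*a_j^*}}=\frac{c_{ij}}{1-c_{ij}^2},\qquad
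\frac1{a_i^*}=1+\sum_{j\in\mathcal N_i}\frac{c_{ij}^2}{1-c_{ij}^2}.
\]
Thus (\ref{eq:quad}) is the inequality $y^T\bar Ry\le\rho\|y\|^2$ for $y_i=x_i/\sqrt{a_i^*}$.
\end{IEEEproof}

\section{Convergence Rate Analysis}\label{sec4}

We first bound the error by sums over non-backtracking walks. We then bound the generating function of these sums by using it as the vector $x$ in (\ref{eq:quad}).

\subsection{Non-Backtracking Walks}

A walk $(w_0,\ldots,w_l)$ is {\em non-backtracking} if $w_{t+1}\ne w_{t-1}$ for $0<t<l$. Such walks correspond to the paths in the unwrapped tree of \cite{Weiss}. Let $(S_l)_{ij}$ be the sum of $\prod_tc_{w_tw_{t+1}}$ over the non-backtracking walks of length $l$ from $j$ to $i$, with $S_0=I$. Define a matrix $B$, indexed by directed edges, by
\[
(Bf)_{i\to j}=\gamma_{ij}\sum_{v\in\mathcal N_i\setminus j}f_{v\to i},
\]
and let $\lambda_0$ be its spectral radius. This matrix, and the fact that $\lambda_0<1$, go back to \cite{MVR1}.

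The number $\mathbf 1^TB^k\mathbf 1$ is a sum over the non-backtracking walks of length $k+1$, each weighted by the product of $\gamma$ over its last $k$ steps. The square roots in (\ref{eq:gamma}) telescope along a walk. Hence there is $C_1>0$, independent of $k$, with
\begin{equation}
C_1^{-1}\mathbf 1^TB^k\mathbf 1\le\mathbf 1^TS_{k+1}\mathbf 1\le C_1\mathbf 1^TB^k\mathbf 1.\label{eq:comp}
\end{equation}

\begin{lem}\label{lem:error}
For all $k\ge0$,
\begin{equation}
|\mu(k)-\mu|\le(1-\rho^2)^{-1}S_{k+1}|\mu|.\label{eq:error}
\end{equation}
If $R\ge0$ and $b>0$, the convergence rate equals $\lambda_0$.
\end{lem}

\begin{IEEEproof}
Put $e_{i\to j}(k)=a_{i\to j}(k)\mu_i-r_{ij}\mu_j-b_{i\to j}(k)$. Since $\mu_i-b_i=\sum_vr_{vi}\mu_v$, we have $e_{i\to j}(0)=\sum_{v\in\mathcal N_i\setminus j}r_{vi}\mu_v$. For $k\ge1$, (\ref{eq:a}) and (\ref{eq:b}) give
\[
e_{i\to j}(k)=\sum_{v\in\mathcal N_i\setminus j}\frac{r_{vi}}{a_{v\to i}(k-1)}\,e_{v\to i}(k-1).
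\]
The same expressions, summed over all of $\mathcal N_i$, equal $a_i(k)(\mu_i-\mu_i(k))$. With the convention $a_{i\to j}(-1)=1$, it follows that
\begin{equation}
\mu_i-\mu_i(k)=\sum_w\frac{\mu_{w_0}}{a_i(k)}\prod_{t=0}^k\frac{r_{w_tw_{t+1}}}{a_{w_t\to w_{t+1}}(t-1)},\label{eq:exact}
\end{equation}
where $w$ ranges over the non-backtracking walks of length $k+1$ that end at $i$.

Take absolute values and replace each denominator by its limit. By (\ref{eq:gamma}), the term of $w$ is then bounded by
\[
|\mu_{w_0}|\,(a_i^*a_{w_0}^*)^{-1/2}\prod_{t=0}^kc_{w_tw_{t+1}},
\]
which proves (\ref{eq:error}).

If $R\ge0$ and $b>0$, then $\mu=\sum_lR^lb>0$ and all terms of (\ref{eq:exact}) are positive. Each term is at least $(1-\rho^2)\prod_{t=0}^k\kappa_t$ times the bound just displayed, where $\kappa_t$ is the minimum of $a^*_{i\to j}/a_{i\to j}(t-1)$ over the directed edges. Since $\kappa_t>0$ and $\kappa_t\to1$, (\ref{eq:comp}) shows that the rate is $\lambda_0$.
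\end{IEEEproof}

\begin{lem}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(i)] $\lambda_0\le\rho$.
\item[(ii)] If each component of $\mathcal G$ has at most one cycle, then $\lambda_0\le\rho/(1+\sqrt{1-\rho^2})$.
\item[(iii)] If $\lambda\ge\lambda_0$ and $\lambda>0$, then $\|S_k\|=O(\lambda^k)$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
(i) We use the limit of the edge weights introduced in \cite{ZCF}. Put $y_{ij}=\gamma_{ij}u_j/u_i=\rho\pi_{ij}/a^*_{i\to j}\in(0,\rho]$ and
\[
h_{i\to j}=u_j\Big(\pi_{ji}-\frac{r_{ij}^2}{a^*_{i\to j}}\Big)=u_j\pi_{ji}(1-\rho y_{ij})>0.
\]
By (\ref{eq:a}) and (\ref{eq:pi}), $\sum_{v\in\mathcal N_i\setminus j}h_{v\to i}\le u_i(a^*_{i\to j}-\pi_{ij})$. Multiplying by $\gamma_{ij}$ and using $|r_{ij}|u_i=\rho u_j\pi_{ji}$, we obtain
\begin{equation}
(Bh)_{i\to j}\le\frac{\rho-y_{ij}}{1-\rho y_{ij}}\,h_{i\to j}\le\rho\,h_{i\to j}.\label{eq:Bh}
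\end{equation}
Hence $\lambda_0\le\rho$.

(ii) Here the only non-zero irreducible diagonal blocks of $B$ are the oriented cycles. So either $\lambda_0=0$, or $\lambda_0^L=\prod\gamma_{ij}=\prod y_{ij}$ along some oriented cycle of length $L$. Multiplying (\ref{eq:Bh}) around that cycle gives $\lambda_0^L\le\prod(\rho-y_{ij})/(1-\rho y_{ij})$. Let $\lambda=\rho/(1+\sqrt{1-\rho^2})$. Then $\rho(1+\lambda^2)=2\lambda$, so
\[
\lambda^2(1-\rho y)-y(\rho-y)=(y-\lambda)^2\ge0.
\]
Therefore $\lambda_0^{2L}\le\prod y_{ij}(\rho-y_{ij})/(1-\rho y_{ij})\le\lambda^{2L}$.

(iii) The {\em core} of $\mathcal G$ is what remains after repeatedly deleting nodes of degree at most one. A non-backtracking walk that leaves the core cannot return to it. Thus all but at most $2n$ steps of such a walk form a single walk in the core.

The non-backtracking matrix of a connected graph with minimum degree at least two is irreducible unless the graph is a cycle \cite{GK}. For a cycle it is a direct sum of two irreducible matrices. The restriction of $B$ to the core is therefore a direct sum of irreducible non-negative matrices. Each has a positive eigenvector with eigenvalue at most $\lambda_0$, so its $k$-th power is $O(\lambda^k)$. The claim follows from (\ref{eq:comp}).
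\end{IEEEproof}

\subsection{An Inequality for a Single Edge}

In this subsection and the next, a prime denotes the complement to one, as in $p'=1-p$. Fix $P,Q$ with
\begin{equation}
0<Q\le P,\qquad 2P+Q\le1,\label{eq:PQ}
\end{equation}
and define $\tau=P+Q$, $D=\tau-2PQ>0$, and
\[
\omega_1=(2-\tau)P^2/D,\qquad\omega_2=(2-\tau)Q^2/D.
\]
Direct expansion gives
\begin{gather}
1-\omega_1=\tau(P')^2/D,\qquad1-\omega_2=\tau(Q')^2/D,\label{eq:om1}\\
\frac{\omega_1-P}{PP'}=\frac{Q-\omega_2}{QQ'}=\frac{P-Q}D.\label{eq:om2}
\end{gather}

\begin{lem}\label{lem:edge}
Let $\ell\in[0,1]$ and $p,q\in(0,1)$ satisfy $p'q'>\ell pq$. Then
\begin{equation}
\frac{p+q-\tau}{p'q'-\ell pq}\ge\eta\Big(\frac{p-\omega_1}{pp'}+\frac{q-\omega_2}{qq'}\Big),\label{eq:edge}
\end{equation}
where $\eta=D/(2(P'Q'-\ell PQ))>0$.
\end{lem}

\begin{IEEEproof}
Note that $P'Q'-\ell PQ\ge1-\tau>0$. Put
\[
\xi=p-P,\quad\zeta=q-Q,\quad d=\xi+\zeta,\quad\delta=1-p-q.
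\]
Let $\Psi$ be $D$ times the bracket in (\ref{eq:edge}). By (\ref{eq:om1}),
\[
\Psi=\tau\Big(\frac{(P')^2}{p'}+\frac{(Q')^2}{q'}\Big)-(2-\tau)\Big(\frac{P^2}p+\frac{Q^2}q\Big).
\]
Substituting $P^2/p=P-\xi+\xi^2/p$, $(P')^2/p'=P'+\xi+\xi^2/p'$ and their analogues for $q$ gives
\begin{equation}
\Psi=2d-\frac{2-\tau-2p}{pp'}\,\xi^2-\frac{2-\tau-2q}{qq'}\,\zeta^2.\label{eq:Psi}
\end{equation}
We must show that
\[
G(\ell):=2(P'Q'-\ell PQ)d-(p'q'-\ell pq)\Psi\ge0.
\]
If $\delta\le0$ then $d>0$, and the claim is immediate when also $\Psi\le0$. In all other cases we show that $G(1)\ge0$ and $G(0)\ge0$. This suffices because $G$ is affine in $\ell$.

{\em The value $G(1)$.} We have $G(1)=2(1-\tau)d-\delta\Psi$. This is positive if $\delta\le0$ and $\Psi>0$. Now let $\delta>0$. Since $1-\tau=d+\delta$, (\ref{eq:Psi}) gives
\[
G(1)=2(\xi+\zeta)^2+U_p\xi^2+U_q\zeta^2,
\]
where $U_t=\delta(2-\tau-2t)/(tt')$. Regard this as a quadratic form in $(\xi,\zeta)$. Its determinant is $U_pU_q+2U_p+2U_q$. Using
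\begin{align*}
(1-2p)qq'+(1-2q)pp'&=\delta(p+q-2pq),\\
(1-2p)(1-2q)&=1-2(p+q-2pq),
\end{align*}
we find that the determinant equals
\[
\frac{\delta}{pp'qq'}\Big[\delta\big(1+2\tau'\delta+(\tau')^2\big)+2\tau'(pp'+qq')\Big]>0.
\]
One of $p,q$ is below $1/2$, so one of $U_p,U_q$ is positive. The form is therefore positive definite, and $G(1)\ge0$.

{\em The value $G(0)$.} We have $P'Q'-p'q'=\xi q'+\zeta p'+\xi\zeta$ and $p'+q'+d=2-\tau$. With (\ref{eq:Psi}), these give
\begin{align*}
\frac{G(0)}{2-\tau}&=\frac{q'}p\xi^2+2\xi\zeta+\frac{p'}q\zeta^2\\
&=d^2+\delta\Big(\frac{\xi^2}p+\frac{\zeta^2}q\Big).
\end{align*}
This is non-negative if $\delta\ge0$. Otherwise let $t=-\delta\in(0,1)$. The point $(p,q)$ lies on the segment from $(t,1)$ to $(1,t)$. By convexity and $P\ge Q$,
\begin{align*}
\frac{\xi^2}p+\frac{\zeta^2}q&=\frac{P^2}p+\frac{Q^2}q+1+t-2\tau\\
&\le\frac{P^2}t+Q^2+1+t-2\tau.
\end{align*}
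As $d=1+t-\tau$, we conclude that
\[
\frac{G(0)}{2-\tau}\ge(1-\tau)^2-P^2+t(1-Q^2)\ge0,
\]
where the last step uses $P\le1-\tau$ from (\ref{eq:PQ}).
\end{IEEEproof}

\subsection{Main Result}

For $(\alpha,\Delta)$ as in Definition~\ref{def:sparse}, put
\begin{equation}
\theta=\frac{\Delta-1}{\alpha(\Delta-\alpha)},\qquad
\Lambda=\rho\,\frac{1+\sqrt{1-\theta}}{1+\sqrt{1-\theta\rho^2}},\label{eq:Lambda}
\end{equation}
with $\theta=1/\alpha$ if $\Delta=\infty$. Writing $\beta=\Delta-\alpha\ge\alpha$, we have $1-\theta=(1-1/\alpha)(1-1/\beta)$. Hence $0<\theta\le1$ and $\Lambda<\rho$.

\begin{lem}\label{lem:res}
Let $\mathcal G$ be $(\alpha,\Delta)$-sparse with $\alpha\ge3/2$ and $\Delta<\infty$. If $\max\{\lambda_0,\Lambda\}<\lambda<1$, then
\begin{equation}
\Big\|\sum_{k\ge0}\lambda^{-k}S_k\Big\|\le1+\frac{6\Lambda}{\lambda-\Lambda}.\label{eq:res}
\end{equation}
\end{lem}

\begin{IEEEproof}
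{\em Step 1: Parameters.} Let $\hat\alpha=\sqrt{1-1/\alpha}$, $\hat\beta=\sqrt{1-1/\beta}$, and
\[
P=\frac{\hat\beta}{\alpha(\hat\alpha+\hat\beta)},\qquad Q=\frac{\hat\alpha}{\beta(\hat\alpha+\hat\beta)}.
\]
Then $0<Q\le P$ and $\tau=1-\hat\alpha\hat\beta=1-\sqrt{1-\theta}\le2/3$. Since $\alpha\hat\alpha(\hat\alpha+\hat\beta)\ge2(\alpha-1)\ge1$, we have $P\le\hat\alpha\hat\beta=1-\tau$. So (\ref{eq:PQ}) holds.

Next, $\alpha P+\beta Q=1$ and
\[
\alpha PP'=\frac{\hat\alpha\hat\beta(1+\hat\alpha\hat\beta)}{(\hat\alpha+\hat\beta)^2}=\beta QQ'.
\]
By (\ref{eq:om2}), it follows that
\begin{equation}
\alpha\omega_1+\beta\omega_2=1.\label{eq:budget}
\end{equation}
We apply Lemma~\ref{lem:edge} with $\ell=\lambda^2$. Its constant satisfies $\eta\le\tau/(2(1-\tau))\le1$.

Finally, put $\varepsilon=\lambda/\rho-1+\tau(1-\lambda^2)/2$. As $\theta=\tau(2-\tau)$, this quadratic in $\lambda$ has the roots $\Lambda$ and $(2-\tau)/(\tau\Lambda)$. Thus
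\begin{equation}
\varepsilon=\frac{\lambda-\Lambda}{2\Lambda}(2-\tau-\tau\lambda\Lambda)\ge\frac{\lambda-\Lambda}{3\Lambda}>0.\label{eq:eps}
\end{equation}

{\em Step 2: Edge variables.} The series in (\ref{eq:res}) converges because $\lambda>\lambda_0$. Take a vector $s>0$ and let $x=\sum_k\lambda^{-k}S_ks$. Let $p_{ij}$ be the fraction of $x_i$ contributed by walks whose last step is from $j$ to $i$. Then $0<p_{ij}<1$ and $\sum_jp_{ij}=1-s_i/x_i$, so
\begin{equation}
\sum_{\{i,j\}\in\mathcal E}(p_{ij}x_i^2+p_{ji}x_j^2)=\|x\|^2-s^Tx.\label{eq:mass}
\end{equation}
Fix an edge and write $p=p_{ij}$, $q=p_{ji}$, $c=c_{ij}$ and $z=c/\lambda$. A walk ending at $j$ can be extended to $i$ unless its last step came from $i$. Therefore $px_i=zq'x_j$ and $qx_j=zp'x_i$. Consequently $z^2=pq/(p'q')$ and
\begin{gather*}
m:=zp'q'x_ix_j=pp'x_i^2=qq'x_j^2>0,\\
W:=p'q'-\lambda^2pq=p'q'(1-c^2)>0.
\end{gather*}
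Let $T_{ij}$ be the term of this edge in (\ref{eq:quad}), and let $F_{ij}=px_i^2+qx_j^2=m(1/p'+1/q')$. In the new variables,
\begin{align*}
T_{ij}&=\frac mW\Big[\frac{2\lambda}\rho-\lambda^2\Big(\frac q{p'}+\frac p{q'}\Big)\Big],\\
F_{ij}&=\frac mW\Big[2-p-q-\lambda^2\Big(\frac{pq}{p'}+\frac{pq}{q'}\Big)\Big].
\end{align*}
In particular $F_{ij}\le2m/W$. Subtracting the two lines gives
\[
T_{ij}-F_{ij}=\frac mW\big[2\varepsilon+(1-\lambda^2)(p+q-\tau)\big].
\]
Name the endpoints so that $x_i\le x_j$. Lemma~\ref{lem:edge} now yields
\begin{align}
T_{ij}-F_{ij}&\ge\varepsilon F_{ij}\nonumber\\
&\quad+(1-\lambda^2)\eta\,(F_{ij}-\omega_1x_i^2-\omega_2x_j^2).\label{eq:local}
\end{align}

{\em Step 3: Summation over the edges.} For each $t>0$, the set $\mathcal U_t=\{i:x_i^2>t\}$ spans at most $\alpha|\mathcal U_t|$ edges. Integrating over $t$ gives
\[
\sum_{\{i,j\}\in\mathcal E}\min\{x_i^2,x_j^2\}\le\alpha\|x\|^2.
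\]
With our naming of the endpoints,
\[
\omega_1x_i^2+\omega_2x_j^2=\omega_2(x_i^2+x_j^2)+(\omega_1-\omega_2)\min\{x_i^2,x_j^2\}.
\]
Since $\omega_1\ge\omega_2>0$, the sum of these terms over all edges is at most $(\Delta\omega_2+\alpha(\omega_1-\omega_2))\|x\|^2$. By (\ref{eq:budget}), this equals $\|x\|^2$.

Sum (\ref{eq:local}) over the edges, and use (\ref{eq:quad}) and (\ref{eq:mass}). The result is
\[
s^Tx\ge\varepsilon(\|x\|^2-s^Tx)-(1-\lambda^2)\eta\,s^Tx.
\]
As $\eta\le1$, we get $\varepsilon\|x\|^2\le(2+\varepsilon)s^Tx$, and so $\|x\|\le(1+2/\varepsilon)\|s\|$. The norm of a non-negative matrix is determined by its action on positive vectors. Hence (\ref{eq:res}) follows from (\ref{eq:eps}).
\end{IEEEproof}

These lemmas lead to the main theorem.

\begin{thm}\label{thm:1}
Suppose that $\rho(\bar R)\le\rho<1$ and that $\mathcal G$ is $(\alpha,\Delta)$-sparse, with $\alpha=1$ or $\alpha\ge3/2$. Let $\Lambda<\rho$ be given by (\ref{eq:Lambda}). Then there is a constant $C$, independent of $k$, such that
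\begin{equation}
|\mu_i(k)-\mu_i|\le C\Lambda^k\label{eq:main1}
\end{equation}
for all $i\in\mathcal V$ and $k\ge0$. If $\alpha\ge3/2$, then for all $k\ge0$ we also have
\begin{equation}
\|\mu(k)-\mu\|\le\frac{20(k+1)}{1-\rho^2}\,\Lambda^{k+1}\|\mu\|.\label{eq:main2}
\end{equation}
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:error} and Lemma~\ref{lem:basic}(iii), (\ref{eq:main1}) follows once we show that $\lambda_0\le\Lambda$. If $\alpha=1$, then $\theta=1$ and each component has at most one cycle, so this is Lemma~\ref{lem:basic}(ii).

Let $\alpha\ge3/2$ and $\Delta<\infty$, and suppose that $\lambda_0>\Lambda$. By Lemma~\ref{lem:basic}(i), $\lambda_0<1$. So (\ref{eq:res}) applies and its right side stays bounded as $\lambda\downarrow\lambda_0$. On the other hand, $\mathbf 1^TB^k\mathbf 1\ge\lambda_0^k$, so by (\ref{eq:comp}) its left side tends to infinity. This contradiction shows that $\lambda_0\le\Lambda$.

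To prove (\ref{eq:main2}), put $K=k+1$ and $\lambda=(1+1/K)\Lambda$. If $\lambda<1$, then (\ref{eq:res}) and the non-negativity of the matrices $S_l$ give
\[
\|S_K\|\le(1+6K)\lambda^K\le7\mathrm eK\Lambda^K\le20K\Lambda^K.
\]
Now (\ref{eq:main2}) follows from (\ref{eq:error}). If $\lambda\ge1$, then $\Lambda^K\ge1/\mathrm e$. Lemma~\ref{lem:known} and $\|b\|\le(1+\rho)\|\mu\|$ then give
\[
\|\mu(k)-\mu\|\le\frac{1+\rho}{1-\rho}\|\mu\|\le\frac{4\mathrm e}{1-\rho^2}\Lambda^K\|\mu\|,
\]
which again implies (\ref{eq:main2}).

Finally, an $(\alpha,\infty)$-sparse finite graph is $(\alpha,\Delta)$-sparse for all large finite $\Delta$. Letting $\Delta\to\infty$ in $\lambda_0\le\Lambda$ and in (\ref{eq:main2}) completes the proof.
\end{IEEEproof}

The theorem applies to every walk-summable model: take any integer bound $\Delta\ge2$ on the degrees and $\alpha=\Delta/2$.

\begin{rem}
The theorem extends to vector variables with diagonal blocks $A_{ii}=I$, if $\bar R$ is the matrix of the norms $\|R_{ij}\|$. By induction, the block precisions dominate the scalar precisions of the model $I-\bar R$ in the semidefinite order. The derivation of (\ref{eq:exact}) remains valid with ordered matrix products. Hence $\|\mu_i(k)-\mu_i\|$ is at most the error at node $i$ for the scalar model $I-\bar R$ with means $\|\mu_j\|$, to which Theorem~\ref{thm:1} applies.
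\end{rem}

\subsection{Optimality of the Rate}

\begin{thm}\label{thm:2}
Let $0<\rho<1$.
\begin{itemize}
\item[(i)] On any $\Delta$-regular graph with $\Delta\ge2$, take $r_{ij}=\rho/\Delta$ on all edges and $b>0$. The convergence rate is exactly $\Lambda$, evaluated at $\alpha=\Delta/2$.
\item[(ii)] Let $\alpha\ge1$ be an integer, and let $\Delta\ge2\alpha$ be an integer or $\infty$. The supremum of the convergence rate over all models with $\rho(\bar R)\le\rho$ on $(\alpha,\Delta)$-sparse graphs equals $\Lambda$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
For finite $\Delta$, we give every edge the weight $r=\rho/(2\sqrt{\alpha\beta})$ and take $b>0$. The rate is then $\lambda_0$, by Lemma~\ref{lem:error}. Define $\tilde a(0)=1$ and $\tilde a(k)=1-(\Delta-1)r^2/\tilde a(k-1)$. Since $4(\Delta-1)r^2=\theta\rho^2$, this sequence decreases to the larger fixed point
\[
\tilde a=\tfrac12\big(1+\sqrt{1-\theta\rho^2}\big).
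\]

(i) Here $r=\rho/\Delta$ and $a_{i\to j}(k)=\tilde a(k)$. All row sums of $B$ equal $(\Delta-1)r/\tilde a$. This is $\Lambda$, because $1+\sqrt{1-\theta}=2(\Delta-1)/\Delta$.

(ii) The upper bound is Theorem~\ref{thm:1}. For $\alpha=1$ the value of $\Lambda$ does not depend on $\Delta$, and a cycle attains it by (i). The case $\Delta=\infty$ follows from the finite case by letting $\Delta\to\infty$. So let $\alpha\ge2$ and $\Delta<\infty$.

For an integer $M\ge2$, take layers $\mathcal V_0,\ldots,\mathcal V_{3M}$, where $\mathcal V_l$ is a copy of $\{1,\ldots,\beta\}^l\times\{1,\ldots,\alpha\}^{3M-l}$. Join a node of $\mathcal V_{l-1}$ to a node of $\mathcal V_l$ when they agree outside coordinate $l$. A node of $\mathcal V_l$ then has $\alpha$ neighbours in $\mathcal V_{l-1}$ and $\beta$ neighbours in $\mathcal V_{l+1}$, whenever these layers exist. Charging each edge to its endpoint in the higher layer shows that the graph is $(\alpha,\Delta)$-sparse. The vector equal to $(\alpha/\beta)^{l/2}$ on $\mathcal V_l$ satisfies $Ru\le\rho u$, so $\rho(\bar R)\le\rho$.

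Let $\mathcal H$ be the subgraph on $\mathcal V_M,\ldots,\mathcal V_{2M}$. All nodes within distance $M-1$ of $\mathcal H$ have degree $\Delta$. Thus $a^*_{i\to j}\le a_{i\to j}(M)=\tilde a(M)$ for $i$ in $\mathcal H$, and
\begin{equation}
\lambda_0\ge g_M\,r/\tilde a(M),\label{eq:lower}
\end{equation}
where $g_M$ is the exponential growth rate of the number of non-backtracking walks in $\mathcal H$.

For $M<l\le2M$, give a step from $\mathcal V_{l-1}$ to $\mathcal V_l$ the type $(l,+)$, and its reverse the type $(l,-)$. Omitting types outside this range, the continuations are as follows:
\begin{itemize}
\item $(l,+)$ has $\beta$ of type $(l+1,+)$ and $\alpha-1$ of type $(l,-)$;
\item $(l,-)$ has $\alpha$ of type $(l-1,-)$ and $\beta-1$ of type $(l,+)$.
\end{itemize}
So $g_M$ is the spectral radius of the irreducible $2M\times2M$ matrix of these counts. Conjugate it by the diagonal matrix with entries $(\alpha/\beta)^{l/2}\sqrt{\alpha-1}$ at $(l,+)$ and $(\alpha/\beta)^{l/2}\sqrt{\beta-1}$ at $(l,-)$. The resulting matrix $Z$ has entries $\nu_1=\sqrt{\alpha\beta}$ for keeping the direction and $\nu_2=\sqrt{(\alpha-1)(\beta-1)}$ for changing it.

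The row sums $\sigma_v$ of $Z$ equal $\nu_1+\nu_2$, except at $(2M,+)$ and $(M+1,-)$, where they equal $\nu_2$. The matrix $\Pi_{vw}=Z_{vw}/\sigma_v$ is doubly stochastic. For the Perron vector $f>0$ of $Z$, the arithmetic--geometric mean inequality gives $g_Mf_v\ge\sigma_v\prod_wf_w^{\Pi_{vw}}$. Multiplying over $v$, we obtain
\[
g_M\ge(\nu_1+\nu_2)^{1-1/M}\nu_2^{1/M}.
\]
Since $\nu_1+\nu_2=\sqrt{\alpha\beta}\,(1+\sqrt{1-\theta})$, (\ref{eq:lower}) gives
\[
\liminf_{M\to\infty}\lambda_0\ge(\nu_1+\nu_2)r/\tilde a=\Lambda,
\]
as required.
\end{IEEEproof}

\section{Illustrating Examples}\label{sec5}

Table~\ref{tab:1} evaluates (\ref{eq:Lambda}) for several classes of graphs. By Theorem~\ref{thm:2}, each entry is the exact worst-case rate of its class, up to rounding. The bound of \cite{ZF} is the value of $\rho$ at the head of the column. The last row covers all planar graphs.

\begin{table}[ht]
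\caption{Worst-case rate $\Lambda$ on $(\alpha,\Delta)$-sparse graphs}\label{tab:1}
\centering
\begin{tabular}{c|c|ccc}
\hline
$(\alpha,\Delta)$ & $\theta$ & $\rho=0.5$ & $\rho=0.9$ & $\rho=0.99$\\
\hline
$(1,\infty)$ & $1$ & 0.268 & 0.627 & 0.868\\
$(3/2,3)$ & $8/9$ & 0.354 & 0.785 & 0.971\\
$(2,4)$ & $3/4$ & 0.394 & 0.830 & 0.980\\
$(2,\infty)$ & $1/2$ & 0.441 & 0.867 & 0.986\\
$(3,\infty)$ & $1/3$ & 0.464 & 0.882 & 0.988\\
\hline
\end{tabular}
\end{table}

Differentiating (\ref{eq:Lambda}) with respect to $\rho$ gives
\[
\log\frac1\Lambda=\int_\rho^1\frac{dt}{t\sqrt{1-\theta t^2}}\ge\frac{\log(1/\rho)}{\sqrt{1-\theta\rho^2}}.
\]
So the guaranteed number of iterations per digit of accuracy is at most $\sqrt{1-\theta\rho^2}$ times that of \cite{ZF}. As $\rho\to1$, this factor tends to $1/2$ on square grids, to $1/3$ on graphs of maximum degree three, and to $0$ when $\alpha=1$.

{\em Example 1 (loop gains).} For a scaling vector $v>0$, the loop gain bound of \cite{ZCF} is the largest geometric mean of $\varrho_i=(\bar Rv)_i/v_i$ around a loop. Consider the model of Theorem~\ref{thm:2}(i) on a periodic square grid. The arithmetic--geometric mean inequality gives $\prod_i\varrho_i\ge\rho^n$, and the rows of the grid partition the nodes into cycles. The loop gain bound is therefore at least $\rho$ for every scaling, whereas the true rate is given by the third row of Table~\ref{tab:1}. On a particular inhomogeneous model, a bound that uses all the weights can be smaller than $\Lambda$. By Lemma~\ref{lem:error}, the best bound that depends only on $\bar R$ is $\lambda_0$.

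{\em Example 2 (the Jacobi method).} The Jacobi method has rate $\rho(R)$, and it was conjectured in \cite{CZF} that message passing is faster. Theorem~\ref{thm:1} confirms this, with an explicit margin, for symmetric walk-summable models with $\rho(R)=\rho(\bar R)$. These include all such models with $R\ge0$.

Some condition on the signs is needed. Take a cycle of length four with three weights $0.48$ and one weight $-0.48$. Then $\rho(\bar R)=0.96$ and $\rho(R)=0.48\sqrt2<0.68$. When $k+1$ is a multiple of four, the two walks in (\ref{eq:exact}) both start at $i$ and have equal weights. For $b\ne0$ the rate of BP is thus $\Lambda=0.75$, which is slower than the Jacobi rate.

{\em Example 3 (random weights).} The two networks simulated in \cite{ZF} are reported to have degrees at most $5$ and $6$, with $\rho(\bar R)=0.6100$ and $0.9671$. Using only these degree bounds, Theorem~\ref{thm:1} gives $0.521$ and $0.952$. The rates observed there are close to $0.3$. Those models have random magnitudes and signs, which a worst-case bound does not exploit.

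\section{Conclusions}\label{sec6}

We have shown that on a sparse network Gaussian BP converges at a rate strictly below $\rho(\bar R)$, by an explicit margin that is independent of the size of the network and does not require bounded degrees. The rate (\ref{eq:Lambda}) is the exact worst case under a degree bound alone, and under every integer bound on the edge density with or without a degree bound. We do not claim optimality for other fractional densities. In particular, Theorem~\ref{thm:1} treats a density between $1$ and $3/2$ by rounding it up to $3/2$. The exact worst-case rates for these densities, and for the class of planar graphs, remain to be found.

\end{document}
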